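# Hidden-Context Causal Discovery: A Short Correctness Proof for the Core Algorithm and Its Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal graph of a system may switch between several forms under the control of an unobserved context. Rabel and Runge recover all of these forms by repeatedly running a conventional constraint-based algorithm on three-valued independence tests. Their main theorem states that, in the oracle case, this core algorithm returns exactly one graph per identifiable state. The known proof builds a theory of partially discovered state-spaces. We prove the theorem, under the same hypotheses, in two paragraphs that use only the definitions. We also give short proofs of the two theorems that supply its inputs: the convergence of the three-valued test and the correctness of the state-space construction.

*AMS Mathematics Subject Classification:* 62H22, 62G10, 68T37.

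*Keywords:* causality, regimes, independence oracles, decision trees, monotone Boolean functions.

## 1 Introduction

Causal graphs record which quantities in a system act on which others, and in many sciences they have to be inferred from observations. Constraint-based causal discovery (CD) does this by querying conditional independencies [2]. It normally presumes that one graph describes all the data. Yet a valve can close or a soil can dry out without this being recorded, so that a link is present in only part of the sample.

Rabel and Runge [1] approach this hidden-context problem by allowing an independence test a third answer: the independence holds in some regimes and fails in others. Their *core algorithm* collects the queries that receive this answer. It determines which combinations of values they take, and reruns a standard CD algorithm for each combination. The main theorem [1, Thm. 1] says that this yields precisely the context-specific graphs, up to the resolution of the CD algorithm.

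**Challenges:** The core algorithm sees only the queries that the CD algorithm happens to ask. It could seemingly stop while two different states still look alike. The proof in [1, §E] excludes this by introducing a notion of completeness for sets of queries and showing that an incomplete set must grow. It then compares two quotients of the state-space. This takes six lemmas, three commutative diagrams and two further arguments by contradiction.

**Approach:** We start from a true state and follow the run it is assigned to in the last round. Every answer in that run is correct for the state, so the run returns the state's graph. All states have a run and all runs have a state, which gives soundness and completeness together. There is no need to show beforehand that the collected queries separate the states.

**Contributions:** This paper

- proves the main theorem at full strength without auxiliary lemmas (§4, Thm. 1).
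- proves the convergence of the three-valued test from Markov's inequality and deterministic counting (§5, Thm. 2). This replaces the normal approximations and the analysis of truncated mixtures in [1, §D].
- proves the correctness of the state-space construction by observing that each implication test reads off one value of a monotone Boolean function (§6, Thm. 3).

The three proofs are independent of each other, and none uses a result of [1]. The theorems are numbered as in [1]. A reader interested in the main theorem needs only §3 and §4.

## 2 Related Literature

Causal discovery from **several contexts** is studied in [3, 4], which use a context label or a time index as an additional variable. For **hidden regimes**, the methods of [5, 6] alternate between assigning samples to regimes and learning a graph per regime. The framework of [1] avoids this assignment.

The **closest earlier work** is [1] itself. The algorithms and the three theorems are due to its authors, and we know of no other proofs. Our comparison of answers in the last round appears there informally in §4.4 and as the lemma "Complete Pseudo-Atoms are Oracles" in §E.1. In [1] it is one step of the longer argument. Our observation is that it suffices by itself. The monotonicity used for Thm. 3, and the choice of the state with a single missing link, also come from [1, §F].

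That the bits read by a deterministic procedure certify its output is a basic fact about **decision trees** [7]. The same principle is used in the **testing of configurable software**, where one execution covers all configurations that agree on the options it reads [8]. The second phase of the state-space construction is an instance of **levelwise search** [9].

## 3 Underlying Model

We recall the setting of [1, §3] in the form needed here.

### 3.1 Model States

A non-stationary model is a structural causal model (SCM) on finitely many variables, whose links are switched on and off by binary indicators depending on the sample index $t\in T$. A *state* $s$ is a tuple of values of the non-constant indicators. It determines an ordinary SCM $M_s$ with causal graph $g_s$. The non-empty set of *reached* states, those occurring for some $t\in T$, is denoted $S_T$. The form of the mechanisms plays no role, so additive and non-additive models are both covered.

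Let $Q$ be the finite set of queries "$X\perp\!\!\!\perp Y\mid Z$?". The independence oracle of $M_s$ is the vector $x_s\in\{0,1\}^Q$, with $0$ for independence and $1$ for dependence.

### 3.2 Constraint-Based Causal Discovery

**Definition 3.1 (CD Algorithm).** Fix an equivalence relation on graphs, for example Markov equivalence, and write $[g]$ for the class of $g$. A *CD algorithm* is a map $\mathrm{CD}$ from $\{0,1\}^Q$ to such classes. It is *consistent* on $M_s$ if $g_s\in\mathrm{CD}(x_s)$, that is, if $\mathrm{CD}(x_s)=[g_s]$.

As in [1], this map is evaluated deterministically by reading entries of its input. Let $L(y)\subseteq Q$ be the set of entries read on input $y$. If $x$ agrees with $y$ on $L(y)$, the two executions coincide step by step. Thus

$$x|_{L(y)}=y|_{L(y)}\quad\Longrightarrow\quad \mathrm{CD}(x)=\mathrm{CD}(y).\tag{1}$$

This is the defining property of a lookup region in [1, §B.8], and §4 uses nothing else about $L$.

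**Definition 3.2 (Identifiable States).** Reached states $s,s'$ are *indistinguishable* if $[g_s]=[g_{s'}]$. The resulting equivalence classes are the *identifiable states*.

The goal is therefore to compute the set $\{[g_s]:s\in S_T\}$, which has exactly one element per identifiable state.

## 4 Hidden Context Causal Discovery

The core algorithm has two inputs besides the CD algorithm. We specify them first.

### 4.1 Marked Independence and State-Spaces

**Definition 4.1 (Marked Oracle).** For $q\in Q$, let $m(q)$ be the common value of the $x_s(q)$, $s\in S_T$, if there is one. Otherwise put $m(q)=\mathfrak R$ and call $q$ *marked*. Let $\bar m\in\{0,1\}^Q$ be $m$ with $\mathfrak R$ replaced by $1$.

In particular,

$$q\text{ unmarked},\ s\in S_T\quad\Longrightarrow\quad \bar m(q)=x_s(q).\tag{2}$$

**Definition 4.2 (State-Space Construction).** Let $J_1$ be the set of marked queries in $L(\bar m)$. Call a set $J$ of marked queries *admissible* if $J=\emptyset$ or $J\supseteq J_1$. A *state-space construction* assigns to $J$ a set $U(J)$ of maps $J\to\{0,1\}$. It is *sound and complete* if

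$$U(J)=\{x_s|_J: s\in S_T\}\qquad\text{for all admissible }J.\tag{3}$$

This is the specification of [1, §E.1], including its restriction on $J$. The set $U(\emptyset)$ consists of the empty map.

### 4.2 The Core Algorithm

**Algorithm 1** ([1, Algo. 1]). Start with $J=\emptyset$ and repeat the following round.

1. For each $u\in U(J)$, run $\mathrm{CD}$ on the input $y_u$ that equals $u$ on $J$ and $\bar m$ outside $J$. Call the result $G_u$.
2. Let $J'$ be the set of marked queries outside $J$ that were read in these runs.
3. If $J'=\emptyset$, return $\{G_u:u\in U(J)\}$. Otherwise replace $J$ by $J\cup J'$.

**Theorem 1 (Core Algorithm).** *Suppose that Algorithm 1 is given the marked oracle, a CD algorithm consistent on $M_s$ for every reached state $s$, and a sound and complete state-space construction. Then it terminates and returns*

$$\{[g_s]:s\in S_T\}.$$

*Thus its output has exactly one class per identifiable state, and that class contains the true graph of every representative of the state.*

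*Proof.* **Rounds.** Every round but the last enlarges $J\subseteq Q$, so the algorithm terminates. The first round consists of one run on $\bar m$ and collects $J_1$. Afterwards only marked queries are added, so $J$ is always admissible. By (3), the runs of any round are therefore exactly those with $u=x_s|_J$ for some $s\in S_T$.

**Output.** Take any $s\in S_T$ and consider the run with $u=x_s|_J$ in the last round. Let $q$ be a query it reads. If $q\in J$, then $y_u(q)=x_s(q)$ by the choice of $u$. If $q\notin J$, then $q$ is unmarked because $J'=\emptyset$, so $y_u(q)=x_s(q)$ by (2). Hence (1) and consistency give

$$G_u=\mathrm{CD}(y_u)=\mathrm{CD}(x_s)=[g_s].$$

Letting $s$ range over $S_T$ proves the claim. ∎

**Remark 4.3 (Completeness of $J$).** The property around which the proof in [1] is built now follows as a consequence. Two reached states that agree on the final $J$ share a run. That run returns both $[g_s]$ and $[g_{s'}]$, so the states are indistinguishable.

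## 5 Marked Independence Tests

We turn to estimating $m(q)$ from data, for one query $q$. Following [1, §5], dependence is measured by a real score. The correct answer is $0$ if the score vanishes in all regimes, $1$ if it vanishes in none, and $\mathfrak R$ otherwise.

### 5.1 Assumptions

**Assumption 5.1 (Regimes).** A random indicator divides $N$ data points into one or two regimes. Given the indicator, the points are independent and follow the law of their regime. A single regime has score $d$. Two regimes have scores $d_0<d_1$ and contain fractions $a$ and $1-a$ of the points, where $0<a<1$. The laws and $a$ do not depend on $N$. As in [1], the sign of the score is chosen so that $d_1>0$ (see Rmk. A.1).

**Assumption 5.2 (Persistence).** For each $B$, a pattern fixed in advance provides $\Theta=\lfloor N/B\rfloor$ disjoint blocks of $B$ points. A block is *valid* if it lies within one regime. There is a scale $\Lambda(N)\le N$ with $\Lambda\to\infty$ such that the fraction $\chi$ of invalid blocks tends to $0$ in probability whenever $B/\Lambda\to0$.

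**Assumption 5.3 (Score Estimator).** Let $\hat d_n$ be the estimate from $n$ points, and let $\sigma_n>0$ be its known standard deviation at score zero. There is a constant $C$, which may depend on the laws, such that for large $n$:

- (a) $\sigma_n\le Cn^{-1/2}$, and $\mathbb E|\hat d_n-d|\le Cn^{-1/2}$ within a regime of score $d$.
- (b) The estimate on $n$ points from both regimes lies, in stochastic order, between the estimates on $n$ points from either regime alone.

Part (b) is assumed in [1, §D.2]. Part (a) is weaker than the assumptions made there, namely that $\hat d_n$ is normal and that $\sqrt n\,|\hat d_n-d|$ is stochastically non-increasing in $n$.

### 5.2 Full Test and Asymptotics

Let $D_1,\dots,D_\Theta$ be the estimates on the blocks and $\bar D$ their mean. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The test of [1, Algo. 2] has three components.

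- **Homogeneity** (hyperparameters $\beta,\alpha_h$). Count the number $k$ of blocks with $D_\tau<\bar D+\sigma_B\Phi^{-1}(\beta)$. Reject if $\Pr(W>k)<\alpha_h$, where $W\sim\mathrm{Binom}(\Theta,\beta)$. Other quantile estimates are treated in Rmk. A.2.
- **Dependence** (hyperparameter $\alpha_d$). Let $\hat d$ be either the full-sample estimate or $\bar D$, with null standard deviation $\sigma$. Report dependence if $|\hat d|>\sigma\,\Phi^{-1}(1-\alpha_d/2)$.
- **Weak regime** (hyperparameters $c,n_{\min},\alpha_w,\sigma_\chi$). Let $n_c$ be the number of blocks with $D_\tau<c$, and let $\bar D_c$ be the mean of these $D_\tau$. Accept "$d_0=0$" if $n_c\ge n_{\min}$ and $\bar D_c\in[\mu-w,\ w+\sigma_\chi]$, where
$$\mu=-\sigma_B\frac{\varphi(c/\sigma_B)}{\Phi(c/\sigma_B)},\qquad w=\frac{\sigma_B\,\Phi^{-1}(1-\alpha_w/2)}{\sqrt{n_c}}.$$

If homogeneity is accepted, the answer is $1$ when dependence is reported and $0$ otherwise. If it is rejected, the answer is $\mathfrak R$ when "$d_0=0$" is accepted and $1$ otherwise.

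**Theorem 2 (Test Convergence).** *Under Assumptions 5.1–5.3, let $B\to\infty$ with $B/\Lambda\to0$, for example $B=\lceil\sqrt\Lambda\rceil$. There are hyperparameters, independent of the data, the regime scores and $a$, for which the probability of the correct answer tends to $1$. The probability is taken over both the indicator and the data.*

The idea is that the average error of the block estimates is much smaller than $c=B^{-1/8}$, while every fixed non-zero score is much larger. If all thresholds are set by $c$, this one fact decides all three tests. The proof is in §A.

## 6 State-Space Construction

It remains to realize (3). We work under the hypotheses of [1, §F.1].

**Assumption 6.1 (Model and Algorithm).**

- (a) The union graph is ancestral, and the state graphs are maximal ancestral graphs [11].
- (b) Each $M_s$ is faithful: independence implies separation in $g_s$.
- (c) Every combination of the changing links is reached. With $E$ the set of changing links, we can thus index states by the subset $A\subseteq E$ of *absent* links. The graph $g_A$ is the union graph with $A$ deleted.
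- (d) $\mathrm{CD}$ is consistent, and equivalent state graphs have the same skeleton. If $x\le x'$ entrywise, then $L(x)\subseteq L(x')$. If $\mathrm{CD}(x)$ has no edge on a pair of variables, then $x(q)=0$ for some $q\in L(x)$ on that pair.

We also use the global Markov property: in an acyclic SCM, separation in the causal graph implies conditional independence. See [10, Prop. 6.31], and [11] for latent variables.

Besides $m$, the construction uses an *implication oracle*. For marked queries, it tells whether $q$ vanishes in every reached state in which $q_1,\dots,q_k$ all vanish. We write this as $q_1,\dots,q_k\Rightarrow q$. The construction also sees the queries executed so far, which include $L(\bar m)$ once $J\ne\emptyset$.

**Algorithm 2** ([1, Algos. 3–5]). If $J=\emptyset$, return the empty map. Otherwise proceed in two phases.

*Phase I.* Let $\hat E$ be the set of pairs that carry a query in $J$ but no executed query with $m(q)=0$. For each $e\in\hat E$, scan the queries in $J$ on $e$. Keep the first, and replace the kept query $r$ by the current query $q$ whenever $r\Rightarrow q$. Call the final one $r_e$.

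*Phase II.* For each $q\in J$, say that $A\subseteq\hat E$ *passes* if $(r_e)_{e\in A}\Rightarrow q$. Go through the non-empty candidates $A$ by increasing size. Skip those that contain a stored set, and store those that pass in a family $\mathcal K_q$. There are three shortcuts:

1. If $q=r_e$, take $\mathcal K_q=\{\{e\}\}$.
2. If $q$ lies on a pair $e\in\hat E$, only sets containing $e$ are candidates.
3. If one candidate remains and nothing is stored, store it untested.

Return the maps $u_A:J\to\{0,1\}$ for $A\subseteq\hat E$, where $u_A(q)=0$ if and only if $A$ contains a member of $\mathcal K_q$.

**Theorem 3 (State-Space Construction).** *Under Assumption 6.1, and given the marked and implication oracles, Algorithm 2 is sound and complete. For non-empty admissible $J$, we have $\hat E=E$ and $u_A=x_A|_J$, and the map $A\mapsto u_A$ is injective.*

The proof is in §B.

## 7 Conclusion

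The core algorithm is correct because, in its last round, no run can tell its input from the oracle of a true state. The two supporting theorems have similarly elementary reasons.

**Limitations:** Theorems 1 and 3 are oracle statements, as in [1]. The hyperparameters in §A serve the limit in Theorem 2 and are not practical recommendations. We do not revisit the separate finite-sample analysis of [1].

**Strengths:** The proof of Theorem 1 uses no property of graphs or distributions. It applies to any deterministic query algorithm in place of $\mathrm{CD}$. The proof of Theorem 2 needs neither normality of the scores nor a central limit theorem.

## A Details on Marked Independence Tests

*Proof of Theorem 2.* All inequalities are meant for sufficiently large $N$.

**Hyperparameters.** Put $c=B^{-1/8}$, so that $c\to0$, and choose

$$\beta=\Phi(-c/\sigma_B),\qquad \alpha_h=\Pr(W>c\Theta),\qquad \alpha_d=2\Phi(-c/\sigma),$$

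$$n_{\min}=\lceil c\Theta\rceil,\qquad \sigma_\chi=c,\qquad \alpha_w=2\Phi(-c\sqrt\Theta/\sigma_B).$$

The three tests then behave as follows.

- (H) Homogeneity is rejected if and only if more than $c\Theta$ of the $D_\tau$ are below $\bar D-c$. This holds because $\Pr(W>k)$ is strictly decreasing in $k\in\{0,\dots,\Theta\}$.
- (D) Dependence is reported if and only if $|\hat d|>c$.
- (W) "$d_0=0$" is rejected if $n_c<c\Theta$. Otherwise it is accepted if $\bar D_c\ge-c$, and rejected if $\bar D_c<-2\sqrt c$.

For (W), note that $n_c\ge c\Theta$ gives $w=c\sqrt{\Theta/n_c}\in[c,\sqrt c\,]$. Also $-\sqrt c\le-\sigma_B\le\mu\le0$, and $\bar D_c<c$ by definition.

**A likely event.** For a valid block, let $\varepsilon_\tau$ be the distance from $D_\tau$ to the score of its regime. For an invalid block, let it be the distance from $D_\tau$ to $[d_0,d_1]$. Assumption 5.3, applied conditionally on the indicator, gives $\mathbb E\,\varepsilon_\tau\le2Cc^4$. For invalid blocks, apply part (b) to $(d_0-D_\tau)^+$ and $(D_\tau-d_1)^+$ separately. By Markov's inequality,

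$$\sum_\tau\varepsilon_\tau\le c^3\Theta\tag{4}$$

holds with probability at least $1-2Cc$.

With two regimes, put $\rho=\tfrac12\min(a,1-a)$. At most $\chi N+B$ points lie outside valid blocks. By Assumption 5.2, with probability tending to $1$, each regime therefore has at least $\rho\Theta$ valid blocks. We assume this and (4) from now on.

Call a block *bad* if $\varepsilon_\tau>c/2$. By (4), fewer than $2c^2\Theta\le c\Theta$ blocks are bad. With two regimes, each regime thus has at least $\rho\Theta/2>c\Theta$ *good* blocks, meaning valid blocks that are not bad.

**One regime.** By (4), $|\bar D-d|\le c/2$. Any block with $D_\tau<\bar D-c$ is then bad, so (H) accepts homogeneity. Both choices of $\hat d$ satisfy $\mathbb E|\hat d-d|\le Cc^4$, so $|\hat d-d|\le c$ with probability tending to $1$. Since $d=0$ or $|d|>2c$, (D) is then correct.

**Two regimes.** Every block satisfies $D_\tau\ge d_0-\varepsilon_\tau$. Valid blocks of the upper regime satisfy $D_\tau\ge d_1-\varepsilon_\tau$. Hence

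$$\bar D\ \ge\ d_0+\rho(d_1-d_0)-c^3\ >\ d_0+\tfrac32c.\tag{5}$$

All good blocks of the lower regime thus lie below $\bar D-c$, and (H) rejects homogeneity. As $d_1>0$, the correct answer is $\mathfrak R$ exactly when $d_0=0$. We check (W) in three cases.

*Case $d_0=0$.* The good blocks of the lower regime lie below $c$, so $n_c>c\Theta$. Since $D_\tau\ge-\varepsilon_\tau$, (4) gives $\bar D_c\ge-c^3\Theta/n_c\ge-c$. The test accepts.

*Case $d_0>0$.* Every block with $D_\tau<c$ has $\varepsilon_\tau>d_0-c>c/2$ and is bad. So $n_c<c\Theta$, and the test rejects.

*Case $d_0<0$.* At least $\rho\Theta/2$ of the values below $c$ are at most $d_0/2$. The sum of all values below $c$ is therefore at most $(\rho d_0/4+c)\Theta<0$. Since $n_c\le\Theta$, we get $\bar D_c\le\rho d_0/4+c<-2\sqrt c$. The test rejects. ∎

**Remark A.1 (Signs).** The sign convention can be implemented by multiplying all block estimates by the sign of $\bar D$. The likely event is invariant under a change of sign. If one of two regime scores is zero, then (5) and its mirror image show that the other becomes positive. If neither is zero, the last two cases apply under either sign.

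**Remark A.2 (Other Quantile Estimates).** The threshold in the homogeneity test may be replaced by any estimate that is sound and consistent in the sense of [1, §D.3.1]. This means the following, for some $\beta=\beta(B)\to0$. Under homogeneity, a block falls below the threshold with probability at most $\beta$. With two regimes, a valid block of the lower regime does so with probability tending to $1$.

Choose $\alpha_h=\Pr(W>\sqrt\beta\,\Theta)$, so that rejection means $k>\sqrt\beta\,\Theta$. Under homogeneity, Markov's inequality bounds the probability of rejection by $\sqrt\beta$. With two regimes, apply it to the number of valid lower blocks that are not counted. This gives $k\ge\rho\Theta/2>\sqrt\beta\,\Theta$ with probability tending to $1$. The rest of the proof is unchanged.

## B Details on State-Space Construction

*Proof of Theorem 3.* The case $J=\emptyset$ is immediate, so let $J\supseteq J_1$ be non-empty. By faithfulness and the Markov property, $x_A(q)=1$ if and only if some path in $g_A$ between the pair of $q$ is open given its conditioning set.

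Adding edges keeps an open path open, since its colliders stay the same and can only gain descendants. Thus

$$A\subseteq A'\quad\Longrightarrow\quad x_{A'}\le x_A.\tag{6}$$

In particular $\bar m=x_\emptyset$. We also have two facts about a pair $e$.

- (i) If $e$ is an edge of $g_A$, then $x_A(q)=1$ for every query $q$ on $e$.
- (ii) If it is not, then $x_A(q)=0$ for some $q\in L(\bar m)$ on $e$.

Fact (i) holds because an edge is an open path. For (ii), Assumption 6.1(d) provides such a $q$ in $L(x_A)$, and with (6) it gives $L(x_A)\subseteq L(x_\emptyset)$.

**Phase I.** A pair that is always an edge carries no marked query, by (i). A pair that is never an edge carries an executed query with $m(q)=0$, by (ii) for $A=\emptyset$ and (6). Neither kind of pair belongs to $\hat E$.

Now let $e\in E$. By (i), a query on $e$ can vanish only in states $A\ni e$. By (ii) for $A=\{e\}$ and (6), some $q^*\in L(\bar m)$ on $e$ vanishes in all of these states. It is marked, so $q^*\in J_1\subseteq J$. No query on $e$ has $m(q)=0$, and hence $e\in\hat E$.

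Every marked query $r$ on $e$ satisfies $r\Rightarrow q^*$, so the scan keeps $q^*$ on reaching it. Any later replacement again vanishes in all states $A\ni e$. Therefore $\hat E=E$ and

$$x_A(r_e)=0\quad\Longleftrightarrow\quad e\in A.\tag{7}$$

**Phase II.** Fix $q\in J$. By (7), a set $A$ passes if and only if $x_{A'}(q)=0$ for all $A'\supseteq A$. By (6), this says simply that $x_A(q)=0$. So supersets of passing sets pass. Since $q$ is marked, $E$ passes and $\emptyset$ does not.

Every stored set passes. Every passing set is either stored or skipped because it contains a stored set. Hence $x_A(q)=0$ if and only if $A$ contains a member of $\mathcal K_q$. The shortcuts preserve this conclusion. The first is (7). The second omits only sets that fail by (i). The third applies only to the last candidate $E$, which passes.

Thus $u_A=x_A|_J$ for all $A\subseteq E$, which is (3). Finally, all $r_e$ lie in $J$, so (7) recovers $A$ from $u_A$. ∎
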